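# A Square-Root Law and a Semicircle Law for Smoothed Online Learning with Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online learning with lookahead, where the learner sees a convex hitting cost, moves, and pays that cost plus the distance moved. Two known guarantees for this problem look unrelated. Jumping to the current minimizer is offline optimal for $2$-polyhedral costs. For general costs on a domain of diameter $D$, the optimal dynamic regret is $\Theta(\sqrt{DT(D+P_T)})$, where $P_T$ is the path-length of the comparator. We ask what lies between these two results.

Let $N_T\le 2DT$ be the total amount by which the costs fall short of being $2$-polyhedral, measured only at the points the comparator visits. We give one algorithm whose regret is $\widetilde O(\sqrt{N_T(D+P_T)})+3D$ against every comparator. If upper bounds $N\ge N_T$ and $\tau\ge P_T$ are known, regret $\widetilde O(\sqrt{N\tau})$ is attainable on unbounded domains. These bounds are dimension-free, need no growth, smoothness or Lipschitz condition, and are optimal up to logarithmic factors.

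For $\alpha$-polyhedral costs on a symmetric domain of radius $R$, we also find the exact leading constant. The minimax regret is $(1+o(1))\,\sigma\sqrt{2R\tau T}$, where $\sigma=1$ for $\alpha\le1$ and $\sigma=\sqrt{1-(\alpha-1)^2}$ for $1\le\alpha<2$.

## 1 Introduction

In many sequential decision problems, such as provisioning servers or balancing load across sites, changing a decision has a price. Smoothed online learning (SOL) models this by charging the learner for its movement as well as for its decisions.

We consider the lookahead version. The learner starts at a point $x_0$ of a convex set $\mathcal X$. In round $t$ it observes a hitting cost $f_t$ and then chooses $x_t\in\mathcal X$. Its total cost, and its dynamic regret with switching cost against a comparator $u_0=x_0,u_1,\dots,u_T\in\mathcal X$, are
$$
C(x)=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big),\qquad \mathrm{Regret}(u)=C(x)-C(u).
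$$
The norm is Euclidean, and $P_T=\sum_t\|u_t-u_{t-1}\|$ is the path-length. Let $v_t$ be a minimizer of $f_t$. The function $f_t$ is *$\alpha$-polyhedral* if $f_t(x)-f_t(v_t)\ge\alpha\|x-v_t\|$ on $\mathcal X$.

Zhang et al. (2021) prove two results about this problem by separate arguments. The *naive* approach $x_t=v_t$ is $\max(1,2/\alpha)$-competitive for $\alpha$-polyhedral costs, so it has no regret when $\alpha\ge2$. For arbitrary convex costs on a domain of diameter $D$, their lookahead SAder has regret $O(\sqrt{DT(D+P_T)})$, which is optimal in the worst case.

How does regret of order $\sqrt T$ turn into no regret? To make the question precise, define the *shortfall*
$$
b_t(x)=\big[\,2\|x-v_t\|-(f_t(x)-f_t(v_t))\,\big]_+,\qquad N_T=\sum_{t=1}^Tb_t(u_t).\tag{1}
$$
The triangle inequality behind the first result shows that the naive approach has regret at most $N_T$. Moreover,
$$
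N_T\le2\sum_{t=1}^T\|u_t-v_t\|\le2DT.
$$
This suggests that the factor $DT$ in the second result is only a worst-case estimate of $N_T$. We confirm this and make the following contributions.

- On any closed convex domain, regret $\widetilde O(\sqrt{N\tau})$ is attainable against all comparators with $N_T\le N$ and $P_T\le\tau$. A matching lower bound holds up to the logarithmic factor.
- On a bounded domain, a single algorithm has regret $\widetilde O(\sqrt{N_T(D+P_T)})+3D$ against every comparator. An algorithm that adapts in this way cannot avoid the $D$ under the root.
- For $\alpha$-polyhedral costs, we determine the leading constant of the minimax regret in every dimension. It does not improve until $\alpha=1$, and then follows a circular arc down to zero at $\alpha=2$.

## 2 Related Work

We discuss the closest results on SOL and on dynamic regret, and name the tools we borrow.

### 2.1 Smoothed Online Learning

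Chen et al. (2018) obtained a dimension-free competitive ratio for polyhedral costs, and $O(\sqrt{T\tau})$ regret for a known path-length budget. The naive approach was analyzed by Lin et al. (2020) and then by Zhang et al. (2021).

The extended version of the latter paper (Zhang et al., 2026) shows that the naive ratio is optimal among deterministic algorithms for $\alpha\ge1$. It also introduces UDNP, which combines the naive approach with lookahead SAder and obtains nearly the better of their two guarantees. Our bound can be polynomially smaller than both; see Table 1. For squared switching costs, He et al. (2026) find the optimal competitive ratio under convexity and quadratic growth.

**Table 1.** Dynamic regret with switching cost in the lookahead setting.

| Algorithm | Assumptions | Regret |
|---|---|---|
| Naive | none | $N_T$ |
| Lookahead SAder | convex, diameter $D$ | $O(\sqrt{DT(D+P_T)})$ |
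| Theorem 1 | convex, $N_T\le N$, $P_T\le\tau$ | $\widetilde O(\sqrt{N\tau})$ |
| Theorem 2 | convex, diameter $D$ | $\widetilde O(\sqrt{N_T(D+P_T)})+3D$ |
| Theorem 4 | convex, $\alpha$-polyhedral, radius $R$ | $(1+o(1))\,\sigma\sqrt{2RP_TT}$ |

### 2.2 Dynamic Regret

Path-length bounds go back to Zinkevich (2003), and the optimal rate to Zhang et al. (2018). Known refinements rely on further assumptions. The small-loss bounds of Zhao et al. (2020) need smoothness, and the $\widetilde O(T^{1/3}P_T^{2/3})$ bound with switching cost of Li and Zhang (2026) needs strong convexity. Bounds with switching cost on unbounded domains (Z. Zhang et al., 2022; Qiu et al., 2026) depend on the gradient norms and on the distance of the comparator from the starting point. Unlike ours, these results do not use lookahead.

We borrow the following tools:

- the analysis of Hedge with switching costs (Blum and Burch, 2000);
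- priors over switching sequences (Herbster and Warmuth, 1998);
- asymmetric aggregation and its use in chains (Even-Dar et al., 2008; Daniely and Mansour, 2019);
- derandomization by averaging (Bansal et al., 2015);
- truncated variation (Łochowski and Miłoś, 2013), of which Lemma 5 is a discrete estimate.

He et al. (2026) test a proximal step against both the comparator and the minimizer, and Lemma 2 uses a related device.

## 3 General Convex Functions

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Each $f_t:\mathcal X\to\mathbb R$ is convex, lower semicontinuous, and has a minimizer $v_t$.

Constants do not affect regret, so we normalize $f_t(v_t)=0$. We set $v_0=x_0$, $\Lambda=\ln(4T)$ and $\mathcal B(c,\rho)=\{x\in\mathcal X:\|x-c\|\le\rho\}$. The horizon $T$ is known, and $O(\cdot)$ hides only absolute constants.

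We describe randomized algorithms. The learner plays the expectation of their output. This rule is deterministic and, since $C$ is convex, costs no more.

### 3.1 Arbitrary Domains

We measure every move against the naive approach. A move from $y$ to $x$ in round $t$ has the *surplus*
$$
g_t(y,x)=\|v_{t-1}-y\|+\|y-x\|+\|x-v_t\|-\|v_t-v_{t-1}\|+\big[f_t(x)-2\|x-v_t\|\big]_+.
$$
The surplus is nonnegative and $2$-Lipschitz in $y$. The naive approach has zero surplus and zero shortfall. For $\mu\in[0,1]$, define
$$
f_t^\mu=f_t+(1-\mu)b_t=\max\big(f_t,\ \mu f_t+2(1-\mu)\|\cdot-v_t\|\big).
$$
This function is convex, is at least $f_t$, and vanishes at $v_t$. Directly from the definitions,
$$
g_t(y,x)-\mu b_t(x)=f_t^\mu(x)+\|x-y\|+\|y-v_{t-1}\|-\|x-v_t\|-\|v_t-v_{t-1}\|.\tag{2}
$$
For an algorithm $A$ with outputs $x_t$, write $g_t(A)=\mathbb E\,g_t(x_{t-1},x_t)$ and $b_t(A)=\mathbb E\,b_t(x_t)$.

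**Meta-algorithm.** $\mathrm{Hedge}(\gamma,\mu,W)$ aggregates finitely many experts that share a starting point and stay in a set of diameter at most $W$. It starts from a prior $\pi$, rescaled to have total mass one. After seeing $f_t$, it sets
$$
w_t(e)\propto w_{t-1}(e)\exp\Big(-\frac{\gamma}{2W}\big(g_t(e)-\mu b_t(e)\big)\Big)
$$
and copies an expert $e_t\sim w_t$. The indices are drawn independently of the experts' own randomness. They are coupled so that $\Pr(e_t\ne e_{t-1})$ is the total variation distance between $w_t$ and $w_{t-1}$.

**Expert-algorithm.** Fix $\gamma\in(0,1/8]$. $\mathrm{Greedy}(s,c,\rho,\mu)$ begins in round $s$ from $y_{s-1}=c$ and outputs
$$
y_t=\operatorname*{argmin}_{y\in\mathcal B(c,2\rho)}\ f_t^\mu(y)+\frac{\|y-y_{t-1}\|^2}{2\gamma\rho}.
$$

**Zooming.** We will see that Greedy loses only $O(\gamma)$ times the comparator's shortfall in any round where $\|u_t-v_t\|\ge\rho/8$. In every other round, $v_t$ reveals the comparator's position to within $\rho/8$, so a smaller ball around $v_t$ can take over. The learner does not know which case holds, so it aggregates over all guesses.

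Given $\rho>0$ and $\mu\in[1-4\gamma,1]$, put
$$
J=\lceil\log_4T\rceil,\qquad\rho_j=4^{j-J}\rho,\qquad\mu_j=(1+2\gamma)^{j-J}\mu\qquad(0\le j\le J).
$$

> **Algorithm 1:** $\mathrm{Zoom}_j(s,c)$, which begins in round $s$ from the point $c$.
>
> 1. If $j=0$, run $\mathrm{Greedy}(s,c,\rho_0,\mu_0)$. Otherwise use steps 2–4.
> 2. Create one expert for each *schedule*, that is, each partition of $[s,T]$ into consecutive pieces labelled "greedy" or "zoom". A schedule with $k$ pieces has prior $(4T)^{-k}$.
> 3. On a greedy piece beginning in round $s'$, the expert runs $\mathrm{Greedy}(s',c,\rho_j,\mu_{j-1})$. On a zoom piece, it runs $\mathrm{Zoom}_{j-1}(s',v_{s'})$ if $\|v_{s'}-c\|\le\frac32\rho_j$, and outputs $c$ otherwise.
> 4. Aggregate these experts by $\mathrm{Hedge}(\gamma,\mu_{j-1},4\rho_j)$.

By induction, $\mathrm{Zoom}_j(s,c)$ stays in $\mathcal B(c,2\rho_j)$. At most $(2T)^k$ schedules have $k$ pieces, so the prior has mass at most one.

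Finally, let $M(\gamma,\rho,\mu)$ run $\mathrm{Zoom}_J(1,x_0)$ with probability $(1+\gamma)^{-J}$, and the naive approach otherwise.

**Theorem 1.** Given $N,\tau>0$, let $\gamma=\sqrt{\Lambda\tau/N}$. Run $M(\gamma,\tau,1)$ if $\gamma\le1/8$, and the naive approach otherwise. Every comparator with $N_T\le N$ and $P_T\le\tau$ satisfies
$$
\mathrm{Regret}(u)\le850\,\Lambda^{3/2}\sqrt{N\tau}.
$$

**Remark:** Neither the domain nor the gradients need to be bounded, and $N_T$ involves the costs only at the comparator's points and at the minimizers. One may take $N=2Tr$ to compete with all comparators whose *average* distance to the minimizers is at most $r$. If the costs happen to satisfy $f_t(x)\ge\omega(\|x-v_t\|)$, one may take $N=T\sup_r[2r-\omega(r)]_+$. For $\lambda$-quadratic growth this is $2T/\lambda$.

### 3.2 Bounded Domains

We now remove the need to know $N$ and $\tau$.

**Assumption 2.** The diameter of $\mathcal X$ is at most $D$.

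Let $n=\lceil\log_2T\rceil+1$, $\gamma_i=2^{-i-2}$ and $\nu_i=\prod_{k=i+1}^n(1+2\gamma_k)^{-1}$. Let $E_0$ be the naive approach. For $i=1,\dots,n$, let $E_i$ be $\mathrm{Hedge}(\gamma_i,\nu_{i-1},D)$ applied to two experts:

- $E_{i-1}$, with prior $1-\gamma_i^2$;
- $M_i=M(\gamma_i,D,\nu_{i-1})$, with prior $\gamma_i^2$.

The second expert is well defined because $\nu_{i-1}\ge1-4\gamma_i$.

**Theorem 2.** Under Assumption 2, $E_n$ satisfies, for every comparator,
$$
\mathrm{Regret}(u)\le\min\Big\{N_T,\ O\big(\Lambda^{3/2}\sqrt{N_T(D+P_T)}\big)\Big\}+3D.
$$

**Remark:** For $2$-polyhedral costs the regret is at most $3D$. For $N_T=2DT$ we recover the bound of lookahead SAder, with an extra factor $\Lambda^{3/2}$. In between, the gain is polynomial. For example, if $D=1$, $P_T=O(1)$ and $N_T=\sqrt T$, then the naive approach, lookahead SAder and UDNP all guarantee order $\sqrt T$, whereas Theorem 2 gives $\widetilde O(T^{1/4})$.

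The next result explains why the diameter appears in Theorem 2 but not in Theorem 1.

**Theorem 3.** Let $\mathcal X=[0,D]$ and $x_0=0$. For every online algorithm there are convex costs on which its expected regret is at least $\Omega(D\sqrt T)-O(D)$ against one of two comparators. The first has $P_T=0$ and $N_T\le DT$. The second has $P_T=D$ and $N_T=0$.

**Remark:** An algorithm that always has regret $\widetilde O(D)$ against the second comparator must therefore sometimes have regret $\Omega(\sqrt{N_TD})$ against the first, although the first never moves.

## 4 Polyhedral Functions

For $\alpha\in[0,2]$, define
$$
\sigma^2=\begin{cases}1,&\alpha\le1,\\ \alpha(2-\alpha),&1\le\alpha\le2.\end{cases}
$$

**Assumption 3.** Each $f_t$ is $\alpha$-polyhedral, and $\|x-x_0\|\le R$ for all $x\in\mathcal X$.

### 4.1 The Upper Bound

Away from the minimizer, subgradients have norm at least $\alpha$, and for $\alpha>1$ this improves the analysis of a greedy step. The improvement is lost when the step stops early at the minimizer. We recover it by carrying the unused slope into the next round as a penalty on movement.

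**Expert-algorithm.** Let $a=\alpha$ if $\alpha\ge1$, and $a=0$ otherwise.

> **Algorithm 2:** Greedy with carry-over, with step size $\eta$.
>
> Set $\kappa_0=0$. In round $t$:
>
> 1. Output $x_t=\operatorname*{argmin}_{x\in\mathcal X}\ f_t(x)+\kappa_{t-1}\|x-x_{t-1}\|+\frac1{2\eta}\|x-x_{t-1}\|^2$.
> 2. Set $r_t=\kappa_{t-1}+\|x_t-x_{t-1}\|/\eta$ and $\kappa_t=[a-r_t]_+$.

**Meta-algorithm.** Let $Z=\sigma^2T+1$. We run $\mathrm{Hedge}(Z^{-1/2},1,2R)$ on the following experts:

- the naive approach, with prior $1/2$;
- Algorithm 2 with $\eta_i=iR/\sqrt Z$ and prior $\frac1{2i(i+1)}$, for $1\le i\le\lceil\sqrt{1+4T}\rceil$.

**Theorem 4.** Under Assumption 3, this algorithm satisfies, for every comparator,
$$
\mathrm{Regret}(u)\le\sqrt{2(\sigma^2T+1)RP_T}+P_T+O\Big(R\sqrt{\sigma^2T+1}\,\ln\big(2+P_T/R\big)\Big).
$$

**Remark:** With $D=2R$, the leading term of Zhang et al. (2021, Theorem 5) is $3\sqrt{RP_TT}$ for every $\alpha$. Theorem 4 replaces the constant $3$ by $\sqrt2\,\sigma$, and it does not require knowledge of $P_T$.

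### 4.2 The Lower Bound

For a budget $\tau>0$, let
$$
K=\min\Big\{\frac\tau R,\ \frac{\sigma^2RT}\tau\Big\}.
$$
Thus $K$ is large when the comparator can cross the domain many times but moves slowly on average. Below, $o(1)$ is bounded in absolute value by a function of $K$ alone that tends to zero as $K\to\infty$.

**Theorem 5.** Let $\alpha\in[0,2)$, and suppose that $\mathcal X$ contains a segment of length $2R$ centered at $x_0$. For every online algorithm, possibly randomized, there are costs $f_t(x)=\max(\alpha,1)\|x-v_t\|$, with each $v_t$ an endpoint of the segment, and a comparator on the segment with $P_T\le\tau$, such that
$$
\mathbb E\,\mathrm{Regret}(u)\ge(1-o(1))\,\sigma\sqrt{2R\tau T}.
$$

**Remark:** For $P_T\le\tau$, the bound of Theorem 4 is at most $(1+o(1))\sigma\sqrt{2R\tau T}$. Hence, on every compact convex domain of radius $R$ that is symmetric about $x_0$, the minimax regret for convex $\alpha$-polyhedral costs is
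$$
(1+o(1))\,\sigma\sqrt{2R\tau T},
$$
uniformly in $\alpha$ and in the dimension. This is the semicircle law.

**Remark:** Theorem 5 also shows that Theorem 1 is optimal up to $\Lambda^{3/2}$. Take $\mathcal X=\mathbb R^d$, $\alpha=1$ and $R=N/(2T)$. Every comparator on the segment has $N_T\le N$, and the lower bound becomes $(1-o(1))\sqrt{N\tau}$ whenever $\tau\ll N\ll\tau T$.

## 5 Analysis

This section proves the theorems. The lemmas are proved in the appendices.

For an interval $I=[s,q]$, write $G_I(A)=\sum_{t\in I}g_t(A)$ and $N_I(A)=\sum_{t\in I}b_t(A)$. We use the same notation for a comparator, and put $P_I=\sum_{t\in I}\|u_t-u_{t-1}\|$. We omit $I$ when $I=[1,T]$, so that $N(u)=N_T$. Summing (2) with $\mu=1$ gives
$$
\mathbb E\,C(x)-C(u)=\big[G(A)-N(A)\big]-\big[G(u)-N_T\big]+\mathbb E\|x_T-v_T\|-\|u_T-v_T\|.\tag{3}
$$
In particular, the naive approach has regret at most $N_T$.

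### 5.1 Proof of Theorem 1

We need one guarantee for the meta-algorithm and one for the expert-algorithm.

**Lemma 1.** Let $\gamma,\mu\in(0,1]$, and let $A$ be $\mathrm{Hedge}(\gamma,\mu,W)$, begun in round $s$ with a prior $\pi$ of mass at most one. For every expert $e$ and every $I=[s,q]$,
$$
G_I(A)-(1+2\gamma)\mu N_I(A)\le(1+\gamma)\Big[G_I(e)-\mu N_I(e)+\frac{2W}\gamma\ln\frac1{\pi(e)}\Big].
$$

**Lemma 2.** Let $A=\mathrm{Greedy}(s,c,\rho,\mu)$ and $I=[s,q]$. Suppose $u_{s-1}\in\mathcal X$ and $u_t\in\mathcal B(c,\rho)$ for all $t\in I$. Then
$$
G_I(A)-\mu N_I(A)\le G_I(u)-\mu N_I(u)+\frac{\rho+3P_I}\gamma+\frac{\gamma\rho|I|}2.
$$
If $\|u_t-v_t\|\ge\rho/8$ for all $t\in I$, the last term can be replaced by $8\gamma N_I(u)$.

Define $U_I=G_I(u)+8\gamma N_I(u)+\rho_0|I|$, which is nonnegative and additive over intervals. We claim that if $A=\mathrm{Zoom}_j(s,c)$, $I=[s,q]$ and $u_t\in\mathcal B(c,\rho_j)$ for all $t\in I$, then
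$$
G_I(A)-\mu_jN_I(A)\le(1+\gamma)^j\Big[U_I+\frac\Lambda\gamma\big(26\rho_j+208(j+1)P_I\big)\Big]-\mu_0N_I(u).\tag{4}
$$
For $j=0$ this follows from Lemma 2. Let $j\ge1$, and assume (4) for $j-1$.

*Choosing a schedule.* From left to right, cut $I$ into maximal blocks within which the comparator travels at most $\rho_j/8$, not counting the step that enters the block. Each block except the last, together with the step that leaves it, accounts for more than $\rho_j/8$ of path-length. The number $m$ of blocks therefore satisfies
$$
m\rho_j\le\rho_j+8P_I.\tag{5}
$$
In each block, let $s'$ be the first round with $\|u_{s'}-v_{s'}\|<\rho_j/8$. Make the rounds before $s'$ a greedy piece and the remaining rounds a zoom piece. If there is no such round, make the whole block a greedy piece. Discard empty pieces and extend the last piece to $T$. This gives a schedule $e$ with at most $2m$ pieces.

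*Bounding its cost on $I$.* Let $I'$ denote the part of a piece that lies in $I$. There are four contributions.

1. On a greedy piece, the second form of Lemma 2 applies. Since $\mu_{j-1}\ge\mu_0$, the piece contributes at most
$$U_{I'}+(\rho_j+3P_{I'})/\gamma-\mu_0N_{I'}(u)$$
to $G_I(e)-\mu_{j-1}N_I(e)$.
2. On a zoom piece, $\|v_{s'}-c\|\le\frac98\rho_j$, so $\mathrm{Zoom}_{j-1}(s',v_{s'})$ is run. Also $\|u_t-v_{s'}\|\le\rho_j/4=\rho_{j-1}$ on $I'$. By induction, the piece contributes at most
$$(1+\gamma)^{j-1}\big[U_{I'}+\tfrac\Lambda\gamma(7\rho_j+208jP_{I'})\big]-\mu_0N_{I'}(u).$$
3. When a piece begins, the expert's previous output is within $4\rho_j$ of the subroutine's starting point. This adds at most $8\rho_j$ to the surplus. Over all pieces, it adds at most $16m\rho_j\le2m\rho_j/\gamma$.
4. The prior term in Lemma 1 is at most $16m\rho_j\Lambda/\gamma$.

There are at most $m$ pieces of each kind, and $\Lambda\ge1$. So the bracket in Lemma 1 is at most
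$$
(1+\gamma)^{j-1}\Big[U_I+\frac\Lambda\gamma\big(26m\rho_j+208jP_I\big)\Big]-\mu_0N_I(u).
$$
Now apply (5) and multiply by $1+\gamma$, which only decreases the last term. Since $(1+2\gamma)\mu_{j-1}=\mu_j$, this proves (4).

*Mixing with the naive approach.* Let $M=M(\gamma,\rho,\mu)$, and let the comparator stay in $\mathcal B(x_0,\rho)$. The naive approach has no surplus or shortfall. Hence $G(M)-\mu N(M)$ is $(1+\gamma)^{-J}$ times the left side of (4) for $j=J$ and $I=[1,T]$. We have
$$
(1+\gamma)^{-J}\mu_0\ge1-(3J+4)\gamma,\qquad\rho_0T\le\rho,\qquad J+1\le2\Lambda.
$$
It follows that
$$
G(M)-\mu N(M)\le G(u)-N_T+15\Lambda\gamma N_T+\frac{416\Lambda^2(\rho+P_T)}\gamma.\tag{6}
$$

A comparator with $P_T\le\tau$ stays in $\mathcal B(x_0,\tau)$. Take $\rho=\tau$ and $\mu=1$. The last output of $M$ is either $v_T$ or within $3\tau$ of $u_T$. If $\gamma\le1/8$, then (3) and (6) give
$$
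\mathrm{Regret}(u)\le15\Lambda\gamma N+\frac{832\Lambda^2\tau}\gamma+3\tau\le850\Lambda^{3/2}\sqrt{N\tau}.
$$
If $\gamma>1/8$, the naive approach has regret at most $N\le8\sqrt{\Lambda N\tau}$. ∎

### 5.2 Proof of Theorem 2

Let $X_i=G(E_i)-\nu_iN(E_i)$ and $Y_i=G(M_i)-\nu_{i-1}N(M_i)$. We have $-\ln(1-\gamma_i^2)\le2\gamma_i^2$ and $\ln(1/\gamma_i)\le\ln(16T)\le2\Lambda$. So Lemma 1 gives
$$
X_i\le(1+\gamma_i)Q_i,\qquad Q_i=\min\Big\{X_{i-1}+4D\gamma_i,\ Y_i+\frac{8D\Lambda}{\gamma_i}\Big\}.
$$
Recall that $X_0=0$ and $\sum_i\gamma_i\le1/4$. By induction on $i$, we have $Q_i\le2D$ and
$$
X_i\le Q_i+2D\gamma_i\le X_{i-1}+6D\gamma_i\le6D\sum_{k\le i}\gamma_k\le\tfrac32D.
$$
Consequently $X_n\le\frac32D$, and $X_n\le Y_i+8D\Lambda/\gamma_i+\frac32D$ for every $i$.

Since $\nu_n=1$, the first inequality and (3) give $\mathrm{Regret}(u)\le N_T+3D$. The second inequality, together with (3) and (6), gives
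$$
\mathrm{Regret}(u)\le15\Lambda\gamma_iN_T+\frac{424\Lambda^2(D+P_T)}{\gamma_i}+3D\qquad(1\le i\le n).\tag{7}
$$
We may assume $N_T>0$. Let $\gamma^*=\sqrt{\Lambda(D+P_T)/N_T}$. Because $N_T\le2DT$, we have $\gamma^*\ge(2T)^{-1/2}\ge\gamma_n$. If $\gamma^*\le1/8$, apply (7) with some $\gamma_i\in[\gamma^*/2,\gamma^*]$. Otherwise $N_T\le8\sqrt{\Lambda N_T(D+P_T)}$, and the bound $N_T+3D$ suffices. ∎

### 5.3 Proof of Theorem 3

Both lower bounds use a Markov chain that changes sides just often enough to cancel the value of lookahead.

**Lemma 3.** Let $e$ be a unit vector with $x_0\in[-e,e]\subseteq\mathcal X$, and let $a(+1),a(-1)\in[1,2]$. Draw signs $s_1,\dots,s_{T+1}$ as a Markov chain with $s_1$ uniform and
$$
\Pr(s_{t+1}=-s_t\mid s_t)=a_t/2,\qquad a_t=a(s_t).
$$
Let $f_t(x)=a_t\|x-s_te\|$ and $m_t=s_{t+1}-(1-a_t)s_t$. Then the $m_t$ are martingale differences with $|m_t|\le2$ and conditional variance $a_t(2-a_t)$. Moreover, let $u_t=\zeta_te$, with $|\zeta_t|\le1$, be a comparator that may depend on all the signs. Every online algorithm satisfies
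$$
\mathbb E\,\mathrm{Regret}(u)\ge\mathbb E\Big[\sum_{t=1}^Tm_t\zeta_t-2P_T\Big]-4.
$$

Rescale so that $\mathcal X=[-1,1]$, $x_0=-1$ and $D=2$. Take $a(-1)=2$ and $a(+1)=1$. The comparator that stays at $-1$ has $P_T=0$ and $N_T\le2T$. The comparator that moves to $+1$ in the first round and stays there has $P_T=2$ and $N_T=0$.

Let $S=\sum_tm_t$, and choose between the two comparators according to the sign of $S$. By Lemma 3, the expected regret is at least $\mathbb E|S|-8$.

The sign $-1$ is always followed by $+1$, so $\mathbb ES^2\ge\lfloor T/2\rfloor$. Azuma's inequality gives $\mathbb ES^4=O(T^2)$. By Hölder's inequality, for $T\ge2$,
$$
\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}=\Omega(\sqrt T).
$$
Some realization of the signs attains this bound. ∎

### 5.4 Proof of Theorem 4

**Lemma 4.** Under Assumption 3, Algorithm 2 satisfies
$$
\mathrm{Regret}(u)\le\frac{R^2+2RP_T}{2\eta}+\frac{\eta(\sigma^2T+1)}2+P_T.
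$$

Let $e$ be the expert with index $i=\lceil\sqrt{1+2P_T/R}\rceil$, which exists because $P_T\le2RT$. By Lemma 4, its regret is at most
$$
\frac{R\sqrt Z}2\Big(\frac{1+2P_T/R}i+i\Big)+P_T\le\sqrt{2ZRP_T}+\frac32R\sqrt Z+P_T.\tag{8}
$$
Let $A$ be the meta-algorithm and $\gamma=Z^{-1/2}$. Applying Lemma 1 to the naive expert and to $e$ gives $G(A)-(1+2\gamma)N(A)\le(1+\gamma)Q$, where
$$
Q=\min\Big\{4R\sqrt Z\ln2,\ \ G(e)-N(e)+4R\sqrt Z\ln\big(2i(i+1)\big)\Big\}.
$$
The first entry shows that $\gamma Q\le4R$. Also $b_t\le2R(2-\alpha)\le4R\sigma^2$ on $\mathcal X$, so $2\gamma N(A)\le8R\sqrt Z$. Therefore
$$
G(A)-N(A)\le G(e)-N(e)+O\big(R\sqrt Z\ln(2+P_T/R)\big).
$$
Apply (3) with the trajectory of $e$ as the comparator. Its last two terms total at most $2R$. Adding (8) completes the proof. ∎

### 5.5 Proof of Theorem 5

**Lemma 5.** Let $m_1,\dots,m_T$ be martingale differences with $|m_t|\le2$ and constant conditional variance $\sigma^2$. Define
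$$
V=\max\Big\{\sum_tm_t\zeta_t:\ \zeta_0=0,\ |\zeta_t|\le1,\ \sum_t|\zeta_t-\zeta_{t-1}|\le\tau\Big\}.
$$
Then $\mathbb EV\ge(1-o(1))\sigma\sqrt{2\tau T}$, uniformly as $K=\min\{\tau,\sigma^2T/\tau\}\to\infty$.

Translate and rescale so that $x_0=0$ and $R=1$. Apply Lemma 3 with $a(\pm1)=\max(\alpha,1)$, so that the conditional variance is $\sigma^2$. Choose a comparator that attains $V$. The expected regret is then at least $\mathbb EV-2\tau-4$.

Since $\sigma\sqrt{\tau T}\ge\tau\sqrt K$ and $\tau\ge K$, the subtracted terms are $o(1)\cdot\sigma\sqrt{\tau T}$. Lemma 5 gives the claimed bound on average over the signs, and hence for some realization of them. ∎

## 6 Conclusion and Future Work

The optimality of the naive approach for $2$-polyhedral costs and the $\sqrt T$ regret for general costs are the two ends of one bound, whose parameter is the comparator's shortfall. For polyhedral costs, the transition between them has the exact profile $\sqrt{\alpha(2-\alpha)}$ on $[1,2]$. Several questions remain.

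1. We do not know whether a logarithmic factor is necessary in Theorems 1 and 2.
2. Algorithm 1 aggregates exponentially many schedules, and we make no claim about its running time. It would be useful to obtain its guarantee with a few proximal steps per round.
3. The semicircle law concerns the regime $K\to\infty$. We have not determined the leading constant for a static comparator, or for a path-length comparable to $\sigma^2RT$.

## Appendix A. Proof of Lemma 1

Let $\beta=\gamma/(2W)$ and $\ell_t(e)=g_t(e)-\mu b_t(e)$. Write the update as
$$
w_t(e)=w_{t-1}(e)\exp\big(\beta(h_t-\ell_t(e))\big),
$$
where $h_t$ normalizes the weights. Bars denote averages under $w_t$. Since $\beta(h_t-\bar\ell_t)=\mathrm{KL}(w_t\|w_{t-1})\ge0$, we have $h_t\ge\bar\ell_t\ge-\mu\bar b_t$. Together with $g_t(e)\ge0$, this gives
$$
[h_t-\ell_t(e)]_+\le h_t+\mu\bar b_t+\mu b_t(e).
$$
Using $1-e^{-z}\le z$, we obtain
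$$
\Pr(e_t\ne e_{t-1})=\sum_e[w_t(e)-w_{t-1}(e)]_+\le\beta\sum_ew_t(e)[h_t-\ell_t(e)]_+\le\beta(h_t+2\mu\bar b_t).
$$
A change of expert shifts the previous point by at most $W$, so it adds at most $2W$ to the surplus. Thus $g_t(A)\le\bar g_t+\gamma(h_t+2\mu\bar b_t)$, while $b_t(A)=\bar b_t$. It follows that
$$
g_t(A)-(1+2\gamma)\mu b_t(A)\le\bar\ell_t+\gamma h_t\le(1+\gamma)h_t.
$$
Finally, $w_q(e)\le1$ and $w_{s-1}(e)\ge\pi(e)$ imply $\sum_{t\in I}h_t\le\sum_{t\in I}\ell_t(e)+\beta^{-1}\ln(1/\pi(e))$. ∎

## Appendix B. Proof of Lemma 2

Let $\eta=\gamma\rho$, $\delta_t=\|y_t-y_{t-1}\|$ and
$$
\Delta_t=\frac{\|u_t-y_{t-1}\|^2-\|u_t-y_t\|^2}{2\eta}.
$$
The optimality of $y_t$ gives, for every $w\in\mathcal B(c,2\rho)$,
$$
f_t^\mu(y_t)\le f_t^\mu(w)+\frac{\langle y_t-y_{t-1},w-y_t\rangle}\eta\le f_t^\mu(w)+\Delta_t-\frac{\delta_t^2}{2\eta}+\frac{\delta_t\|w-u_t\|}\eta.\tag{9}
$$
Taking $w=u_t$ and using $\delta-\delta^2/(2\eta)\le\eta/2$, we get
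$$
f_t^\mu(y_t)+\delta_t-f_t^\mu(u_t)\le\Delta_t+\eta/2.\tag{10}
$$

Now suppose that $d_t=\|u_t-v_t\|\ge\rho/8$, so that $d_t\ge\eta$. Take $w=u_t+\frac\eta{d_t}(v_t-u_t)$, which lies in $\mathcal B(c,2\rho)$. By convexity and $f_t^\mu(u_t)\ge2d_t-b_t(u_t)$,
$$
f_t^\mu(w)\le\Big(1-\frac\eta{d_t}\Big)f_t^\mu(u_t)\le f_t^\mu(u_t)-2\eta+8\gamma b_t(u_t).
$$
Substitute this into (9), and use $\|w-u_t\|=\eta$ and $2\delta-\delta^2/(2\eta)\le2\eta$. This yields
$$
f_t^\mu(y_t)+\delta_t-f_t^\mu(u_t)\le\Delta_t+8\gamma b_t(u_t).\tag{11}
$$

Every $u_t$ with $t\in I$ is within $3\rho$ of every iterate. Hence
$$
\sum_{t\in I}\Delta_t\le\frac{\|u_s-c\|^2+6\rho P_I}{2\eta}\le\frac\rho{2\gamma}+\frac{3P_I}\gamma.
$$
By (2), the difference $[G_I(A)-\mu N_I(A)]-[G_I(u)-\mu N_I(u)]$ exceeds $\sum_{t\in I}(f_t^\mu(y_t)+\delta_t-f_t^\mu(u_t))$ by at most
$$
-P_I+\|c-u_{s-1}\|+\|y_q-u_q\|\le\|c-u_s\|+3\rho\le\frac\rho{2\gamma}.
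$$
Summing (10) or (11) over $I$ gives the two claims. ∎

## Appendix C. Proof of Lemma 3

The statements about $m_t$ follow from $\mathbb E[s_{t+1}\mid s_1,\dots,s_t]=(1-a_t)s_t$. For any $\xi_0,\dots,\xi_T\in[-1,1]$, summation by parts gives
$$
\sum_t\big(a_t(1-s_t\xi_t)+s_t(\xi_t-\xi_{t-1})\big)=\sum_ta_t-\sum_tm_t\xi_t+s_{T+1}\xi_T-s_1\xi_0.\tag{12}
$$
Let $\xi_te$ be the projection of the learner's point $x_t$ onto $[-e,e]$. Projection increases neither of the two costs, so $C(x)$ is at least the left side of (12). The number $\xi_t$ depends only on $s_1,\dots,s_t$ and the learner's randomness, so $\mathbb E[m_t\xi_t]=0$. Thus $\mathbb E\,C(x)\ge\mathbb E\sum_ta_t-2$.

For $\xi=\zeta$, the cost $C(u)$ exceeds the left side of (12) by at most $2P_T$. Thus $C(u)\le\sum_ta_t-\sum_tm_t\zeta_t+2P_T+2$. Subtracting proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Assume $x_0=0$, and define
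$$
\Phi_t(u)=\kappa_t\|u-x_t\|+\frac{\|u-x_t\|^2}{2\eta},\qquad\varphi(r)=r-\frac{r^2}2.
$$
The point $x_t$ minimizes $f_t+\Phi_{t-1}$ over $\mathcal X$, and $\Phi_{t-1}$ is finite and convex on $\mathbb R^d$. So there is a subgradient $p$ of $f_t$ at $x_t$, relative to $\mathcal X$, with $-p\in\partial\Phi_{t-1}(x_t)$. In particular $\|p\|\le r_t$. We claim that
$$
f_t(u)\ge f_t(x_t)+\langle p,u-x_t\rangle+\kappa_t\|u-x_t\|\qquad(u\in\mathcal X).\tag{13}
$$
If $r_t\ge a$, then $\kappa_t=0$, and (13) is the subgradient inequality. If $r_t<a$, then
$$
a\|x_t-v_t\|\le f_t(x_t)-f_t(v_t)\le r_t\|x_t-v_t\|,
$$
which forces $x_t=v_t$. In that case (13) follows from polyhedrality, because $\|p\|+\kappa_t\le a$.

Strong convexity gives $\Phi_{t-1}(u)\ge\Phi_{t-1}(x_t)-\langle p,u-x_t\rangle+\|u-x_t\|^2/(2\eta)$. Adding (13),
$$
f_t(u)+\Phi_{t-1}(u)\ge f_t(x_t)+\Phi_{t-1}(x_t)+\Phi_t(u).\tag{14}
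$$
Since $\|x_t-x_{t-1}\|=\eta(r_t-\kappa_{t-1})$, a direct calculation gives
$$
\|x_t-x_{t-1}\|-\Phi_{t-1}(x_t)=\eta\big(\varphi(r_t)-\varphi(\kappa_{t-1})\big).\tag{15}
$$

Next we show that $\varphi(r_t)\le\sigma^2/2+\varphi(\kappa_t)$. There are three cases.

- If $a=0$, then $\kappa_t=0$ and $\varphi\le1/2=\sigma^2/2$.
- If $r_t\ge a\ge1$, then $\kappa_t=0$ and $\varphi(r_t)\le\varphi(a)=\sigma^2/2$.
- If $r_t<a$, then $\varphi(a)+\varphi(a-r_t)-\varphi(r_t)=(2-a)(a-r_t)\ge0$.

Combining this with (14) and (15),
$$
f_t(x_t)+\|x_t-x_{t-1}\|-f_t(u_t)\le\Phi_{t-1}(u_t)-\Phi_t(u_t)+\eta\Big(\frac{\sigma^2}2+\varphi(\kappa_t)-\varphi(\kappa_{t-1})\Big).
$$
The last term sums to at most $\eta(\sigma^2T+1)/2$. For the potential terms, use $\Phi_0(u_0)=0$, $\Phi_T\ge0$ and
$$
\Phi_{t-1}(u_t)-\Phi_{t-1}(u_{t-1})\le\Big(a+\frac R\eta\Big)\|u_t-u_{t-1}\|+\frac{\|u_t\|^2-\|u_{t-1}\|^2}{2\eta}.
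$$
They sum to at most $aP_T+(R^2+2RP_T)/(2\eta)$. Subtracting the comparator's switching cost $P_T$ and using $a\le2$ proves the lemma. ∎

## Appendix E. Proof of Lemma 5

By linear programming duality, $V=\min_{\theta\ge0}(\theta\tau+h(\theta))$, where
$$
h(\theta)=\max_{\zeta_0=0,\ |\zeta_t|\le1}\ \sum_t\big(m_t\zeta_t-\theta|\zeta_t-\zeta_{t-1}|\big).
$$
The function $h$ is nonnegative and nonincreasing.

*A pathwise bound.* Fix $\theta>0$. Let $z_0=0$, let $z_t$ be $z_{t-1}+m_t$ clipped to $[-\theta,\theta]$, and let $k_t=z_{t-1}+m_t-z_t$. For $t\ge1$, let $\zeta_t$ be the sign of the first nonzero term among $k_t,\dots,k_T$. If there is none, set $\zeta_t=\zeta_{t-1}$. Then
$$
\sum_tm_t\zeta_t=\sum_t|k_t|+z_T\zeta_T-\sum_tz_{t-1}(\zeta_t-\zeta_{t-1}).
$$
Suppose $t\ge2$ and $\zeta_t\ne\zeta_{t-1}$. Then $k_{t-1}\ne0$, so $z_{t-1}=\theta\zeta_{t-1}$ and $\zeta_t=-\zeta_{t-1}$. This gives $-z_{t-1}(\zeta_t-\zeta_{t-1})=\theta|\zeta_t-\zeta_{t-1}|$. Accounting for $t=1$ and for $z_T\zeta_T$, we obtain $h(\theta)\ge\sum_t|k_t|-2\theta$.

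Since $|k_t|\le2$, we also have
$$
(z_{t-1}+m_t)^2=z_t^2+2\theta|k_t|+k_t^2\le z_t^2+(2\theta+2)|k_t|.
$$
Summing over $t$ yields
$$
h(\theta)\ge\frac{\sum_tm_t^2+2\sum_tz_{t-1}m_t-\theta^2}{2\theta+2}-2\theta.\tag{16}
$$

*Concentration.* Let $\theta_*=\sigma\sqrt{T/(2\tau)}$, and let $\theta=c\theta_*$ for a fixed $c>0$. By the definition of $K$,
$$
\theta_*^2\ge K/2,\qquad\frac{\theta_*^2}{\sigma^2T}\le\frac1{2K},\qquad\sigma^2T\ge K^2.
$$
The sum $\sum_tm_t^2$ has mean $\sigma^2T$ and variance at most $4\sigma^2T$. The sum $\sum_tz_{t-1}m_t$ has mean zero and variance at most $\theta^2\sigma^2T$. Fix $\varepsilon\in(0,1)$. By (16) and Chebyshev's inequality, with probability tending to one as $K\to\infty$,
$$
h(c\theta_*)\ge(1-\varepsilon)\frac{\sigma^2T}{2c\theta_*}=(1-\varepsilon)\frac{\tau\theta_*}c.\tag{17}
$$

*Minimizing over $\theta$.* Let $c_i=(1+\varepsilon)^i/2$ for $0\le i\le n$, where $n$ is the first index with $c_n\ge2$. With probability tending to one, (17) holds for all these $c_i$. On that event there are three cases.

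- For $\theta\le\theta_*/2$, monotonicity gives $h(\theta)\ge2(1-\varepsilon)\tau\theta_*$.
- For $\theta\in[c_{i-1}\theta_*,c_i\theta_*]$, we have $\theta\tau+h(\theta)\ge(1-\varepsilon)\tau\theta_*(c_i+1/c_i)\ge2(1-\varepsilon)\tau\theta_*$.
- For $\theta\ge2\theta_*$, we have $\theta\tau\ge2\tau\theta_*$.

Thus $V\ge2(1-\varepsilon)\tau\theta_*=(1-\varepsilon)\sigma\sqrt{2\tau T}$ with probability tending to one, at a rate that depends only on $K$ and $\varepsilon$. Since $V\ge0$ always and $\varepsilon$ is arbitrary, the lemma follows. ∎
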